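# Reversible variance reduction for fixed-budget level-set estimation under heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the cost guarantee of Zhang and Chen for level-set estimation with stochastic kriging. We propose reversible variance reduction (RVR), a procedure whose variance targets can be relaxed as well as tightened. RVR needs neither a submodularity assumption nor a confidence level. Given a budget $T$, it fails to classify $N$ points to accuracy $\epsilon$ with probability at most $\exp\{-\Omega(T/\mathcal G)+O(\log(1/\epsilon)\log(N+\Lambda))\}$, where $\mathcal G=\max\{\mathcal C,\Lambda\mathcal C_1\}$. Here $\mathcal C$ is the cost of a single oracle design, $\mathcal C_1\le\mathcal C$ is the oracle cost of the hardest point, and $\Lambda\le\log_2(3\kappa)$, with $\kappa$ the ratio of the largest to the smallest cost-weighted noise variance. For bounded $\kappa$, RVR thus attains the oracle rate $T/\mathcal C$ up to a constant, for every kernel. We also prove that a factor of order $\log\kappa$ is unavoidable, even for the exponential kernel on an interval.

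**KEYWORDS**

error exponents, fixed budget, heteroscedasticity, level-set estimation, stochastic kriging

## 1 | INTRODUCTION

Simulation studies are often commissioned to sort a large collection of system designs into those that meet a standard and those that do not. This task is called level-set estimation (LSE). The computing effort is frequently fixed in advance, as in the following situations.

- Hospital staffing: An overnight run must identify the rosters whose mean patient delay is acceptable.
- Risk reporting: Before a daily deadline, a bank must list the scenarios in which its expected loss exceeds a limit.

The analyst then wants the smallest error probability that the budget permits. That probability depends on how close the designs are to the threshold, which is unknown. A metamodel lets nearby designs share outputs. Under heteroscedasticity, it also creates a choice between simulating a noisy design directly and simulating a quieter neighbor at the price of some bias. The right choice again depends on the unknown distance to the threshold.

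### 1.1 | Relation to existing methods

Gaussian process methods for LSE with guarantees include those of Gotovos et al. [10] and Bogunovic et al. [4]. Building on the latter, Zhang and Chen [20] proposed predictive variance reduction (PVR) for stochastic kriging (SK, [1]). Their main theorem assumes that variance reduction is submodular. It bounds the cost by a sum of optimal design costs, one per epoch, each inflated by a logarithm and by a growing confidence coefficient.

The sharpest instance-dependent finite-sample bounds we know of come from experimental design. Mason et al. [16] treat kernels with a common variance bound. Weltz et al. [18] treat linear models with a parametric variance function, which they also learn. In both, the leading term is an oracle design cost times $J\log(N/\delta)$, where $J$ is the number of accuracy scales and $\delta$ is a failure probability supplied in advance. For linear models, the factor $J$ can be removed from the *expected* cost as $\delta\to0$ [8].

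For a fixed budget and independent alternatives with gaps $\Delta(x)$, Locatelli et al. [15] obtain an error exponent of order $T/\sum_x\Delta(x)^{-2}$. Extensions to graphs [14] and linear models [19] retain this sum, which grows with the number of alternatives. The general reduction of Balagopalan et al. [2] from fixed confidence to fixed budget loses a factor $\log T$ in the exponent. In best-arm identification, a loss logarithmic in the number of arms is unavoidable [5], and minimax exponents for independent arms are attainable up to constants [12]. *We are not aware of published work that determines the corresponding loss for metamodel-based LSE.*

### 1.2 | Our contributions

First, Theorem 1 improves the guarantee of [20, Theorem 1] by means of a new procedure. One design cost replaces the sum over epochs, submodularity is not needed, and the information gain no longer multiplies the design cost. The bound holds for all $\delta$ simultaneously. For bounded $\kappa$, the product $J\log(N/\delta)$ in [16, 18] becomes, up to constants, the sum $\log(1/\delta)+J\log(2N)$.

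Second, Theorem 2 shows that the logarithmic dependence on $\kappa$ in Theorem 1 is of optimal order. Proposition 2 shows that this dependence disappears when $\delta$ is supplied.

RVR borrows backtracking from noisy search [9], which has also been used for shape-constrained thresholding [6]. The new ingredient is a pair of tests that detect when the current design is more expensive than necessary. Their power is governed by the cost of one point.

Section 2 reviews SK and the guarantee for PVR. Section 3 presents the results, Section 4 gives two analytical examples, and Section 5 concludes. The proofs are in the appendices.

## 2 | BACKGROUND REVIEW

This section fixes the notation and recalls the result to be improved.

### 2.1 | Review of stochastic kriging

As in [4, 16], the set $\mathcal X$ of candidate design points is finite, although it may be arbitrarily large. Let $K$ be a positive semidefinite kernel on $\mathcal X$ with $K(x,x)=1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $\phi_z=K(z,\cdot)$. A replication at $z$ costs $c(z)>0$ and returns $f_0(z)+\varepsilon$.

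> **Assumption 1.** The mean function satisfies $\|f_0\|\le B$. The noise terms are independent, and a noise term at $z$ satisfies $\mathbb E e^{\lambda\varepsilon}\le e^{\lambda^2\mathrm V(z)/2}$ for all real $\lambda$. The bound $B$ and the function $\mathrm V>0$ are known.

An *allocation* is a vector $m\in[0,\infty)^{\mathcal X}$ of possibly fractional replication counts. Define

$$c(m)=\sum_z c(z)m(z),\qquad A_m=\sum_z\frac{m(z)}{\mathrm V(z)}\,\phi_z\otimes\phi_z,\qquad Q_m(g)=\langle g,A_mg\rangle=\sum_z\frac{m(z)g(z)^2}{\mathrm V(z)}.$$

Given sample means $\bar y(z)$, the SK predictor with process variance $\tau^2$ and noise variances $\mathrm V(z)/m(z)$ is

$$(\tau^{-2}I+A_m)^{-1}\sum_z\frac{m(z)\bar y(z)}{\mathrm V(z)}\,\phi_z.\tag{1}$$

Its predictive variance at $x$ is $\langle\phi_x,(\tau^{-2}I+A_m)^{-1}\phi_x\rangle$. We write $\sigma_m^2(x)$ for this quantity at $\tau=2B$, and say that $m$ *meets the target* $t$ at $x$ if $\sigma_m(x)\le t$. Equivalently,

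$$\frac{g(x)^2}{t^2}\le Q_m(g)+\frac{\|g\|^2}{4B^2}\qquad\text{for all }g\in\mathcal H_K.\tag{2}$$

For a set $S$ and positive targets $\xi(x)$, define

$$C^*(\xi,S)=\min\{c(m):\sigma_m(x)\le\xi(x)\text{ for all }x\in S\}.\tag{3}$$

This is a convex program. It is feasible, because $\mathrm V(x)/t^2$ replications at $x$ meet the target $t$ there.

### 2.2 | The cost guarantee for predictive variance reduction

PVR uses geometrically decreasing targets $\eta_{(i)}$ and a slack parameter $\bar\delta$. Under submodularity, Theorem 1 of [20] asserts $\epsilon$-accuracy with probability $1-\delta$ once the cost reaches $\sum_iC_{(i)}$. The sum runs over the epochs with $4(1+\bar\delta)\eta_{(i-1)}>\epsilon$, and

$$C_{(i)}\ge C^{\rm int}\Big(\frac{\eta_{(i)}}{\beta_{(i)}},\overline M_{(i-1)}\Big)\log\frac{|\overline M_{(i-1)}|\beta_{(i)}^2}{\bar\delta^2\eta_{(i)}^2}+c_{\max}.\tag{4}$$

Here $C^{\rm int}$ is the integer version of (3) with process variance $\tau^2$, and $c_{\max}=\max_zc(z)$. The set $\overline M_{(i)}$ contains the points whose means are within $2(1+\bar\delta)\eta_{(i)}$ of the threshold. The coefficient $\beta_{(i)}$ is at least $\|f_0\|/\tau$, and its square exceeds both $2\log(1/\delta)$ and the information gain of the data.

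## 3 | FIXED-BUDGET LEVEL-SET ESTIMATION UNDER HETEROSCEDASTICITY

Subsection 3.1 defines the problem and Subsection 3.2 presents RVR. Subsection 3.3 gives lower bounds, and Subsection 3.4 treats a prescribed confidence level.

### 3.1 | Problem setup

Fix a prediction set $\mathcal P\subseteq\mathcal X$ of $N$ points, a threshold $h$ with $|h|\le B$, and an accuracy $0<\epsilon\le B$. We use the accuracy criterion of [4, 20].

**Definition 1.** A partition $(\hat M,\hat H,\hat L)$ of $\mathcal P$ is *$\epsilon$-accurate* if $f_0>h$ on $\hat H$, $f_0<h$ on $\hat L$, and $|f_0-h|<\epsilon/2$ on $\hat M$. A procedure has *budget* $T$ if its total cost never exceeds $T$. We write $\mathrm{err}(f_0)$ for the probability that its output is not $\epsilon$-accurate.

**Definition 2.** The *gap* of a function $f$ at $x$ is $\Delta_f(x)=|f(x)-h|+\epsilon$. The *oracle cost* and the *single-point oracle cost* are

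$$\mathcal C(f)=C^*(\Delta_f/40,\mathcal P),\qquad \mathcal C_1(f)=\max_{x\in\mathcal P}C^*(\Delta_f/40,\{x\})\le\mathcal C(f).$$

We also use the number of scales, the heteroscedasticity ratio and the effective dimension:

$$J=\Big\lceil\log_2\frac{3B}{\epsilon}\Big\rceil,\qquad \kappa=\frac{\max_zc(z)\mathrm V(z)}{\min_zc(z)\mathrm V(z)},\qquad \Gamma=\Big\lceil\max_{c(m)\le T}\operatorname{tr}\big(A_m(A_m+B^{-2}I)^{-1}\big)\Big\rceil.$$

Note that $\epsilon\le\Delta_{f_0}\le2^J\epsilon<6B$. Also $\Gamma\le\min\{|\mathcal X|,\lceil2\gamma\rceil\}$, where $\gamma=\max_{c(m)\le T}\frac12\log\det(I+B^2A_m)$ is the maximal information gain.

### 3.2 | Reversible variance reduction

RVR maintains a guess $d(x)\in\{\epsilon,2\epsilon,\dots,2^J\epsilon\}$ of each gap and designs each epoch for the targets $d(x)/20$. Unlucky outputs can make the guesses too small, and the budget is then spread over a needlessly demanding design. RVR tests for this situation and doubles all guesses when it is detected.

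The procedure relies on three lemmas, proved in Appendix A. The first divides the cost of a design among the prediction points.

**Lemma 1.** *For any positive targets $\xi$, there are weights $\mu(x)\ge0$, computable from the multipliers of (3), such that $\mu(\mathcal P)=C^*(\xi,\mathcal P)$ and $\mu(S)\le C^*(\xi,S)$ for every $S\subseteq\mathcal P$.*

The second shows that a few designs serve one point at every scale. Let $m_{x,t}$ attain $q_x(t)=C^*(t,\{x\})$, and put $v_x(t)=t^2q_x(t)$. For $t_0=2^j\epsilon/20$ with $0\le j\le J$, scan the values $t_0,2t_0,\dots,2^J\epsilon/20$ in increasing order. Keep $t_0$, and keep a later value whenever $v_x$ has fallen below half of its value at the last one kept. Call the kept set the *ladder* $\mathcal T(x,t_0)$. Let $\Lambda$ be the largest size of a ladder, over all $x\in\mathcal P$ and $t_0$.

**Lemma 2.** *The function $v_x$ is nonincreasing, and $\Lambda\le\min\{\log_2(3\kappa),\,J+1\}$. In particular, $\Lambda=1$ when $\kappa=1$.*

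The third controls the cost of rounding. It adapts the barrier argument of Batson et al. [3]; see [7] for a related effective-dimension bound.

**Lemma 3.** *Given an allocation $n$ with $0<c(n)\le T$, one can construct an allocation $n'$ supported on at most $8\Gamma$ points, with $c(n')=3c(n)$ and $Q_n(g)\le Q_{n'}(g)+\|g\|^2/B^2$ for all $g\in\mathcal H_K$.*

---

**Algorithm 1.** Reversible variance reduction

Set $b=T/(144J)$ and $d\equiv2^J\epsilon$. Perform the following steps in each of $8J$ epochs.

1. Put $\xi=d/20$. Compute an allocation $\hat m$ attaining $\hat C=C^*(\xi,\mathcal P)$, and the weights $\mu$ of Lemma 1.
2. Let $x^*$ attain $\hat q=\max_{x\in\mathcal P}q_x(\xi(x))$. Put $\mathcal T=\mathcal T(x^*,\xi(x^*))$, and $u_t=b/(\Lambda q_{x^*}(t))$ for $t\in\mathcal T$.
3. Put $k=\lfloor b/\hat q\rfloor$. Draw $x_1,\dots,x_k$ independently from $\mu/\hat C$.
4. Form the allocation
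$$n=\frac b{\hat C}\,\hat m+\sum_{t\in\mathcal T}u_t\,m_{x^*,t}+\sum_{i=1}^km_{x_i,\xi(x_i)}.$$
Obtain $n'$ from Lemma 3 and run $\lceil n'(z)\rceil$ new replications at each $z$. For $u>0$, let $\tilde f_u$ be the predictor (1) based on these outputs alone, with $m=n'$ and $\tau^2=B^2/(1+u/4)$.
5. Record the estimate $\tilde f=\tilde f_{b/\hat C}$.
6. Raise an *alarm* if either of the following holds.
   - *Ladder test:* $\Delta_{\tilde f_{u_t}}(x^*)>d(x^*)+t$ for some $t\in\mathcal T$.
   - *Sample test:* $k\ge1$, and $\Delta_{\tilde f_k}(x_i)>1.5\,d(x_i)$ for at least $k/8$ indices $i$.
7. After an alarm, replace $d$ by $\min\{2d,2^J\epsilon\}$. Otherwise, halve $d(x)$ at each $x$ with $\Delta_{\tilde f}(x)\le0.45\,d(x)$.

**Output:** Let $\hat f$ be the pointwise lower median of the recorded estimates. Return $\hat H=\{\hat f>h+\epsilon/4\}$, $\hat L=\{\hat f<h-\epsilon/4\}$, and the rest of $\mathcal P$ as $\hat M$.

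---

Since every gap is at least $\epsilon$, Step 7 never takes a guess below $\epsilon$. Our main result is proved in Appendix B.

**Theorem 1.** *Suppose that Assumption 1 holds and $T\ge128J\Gamma c_{\max}$. Put $\mathcal G=\max\{\mathcal C(f_0),\Lambda\mathcal C_1(f_0)\}$. Then RVR has budget $T$, and*

$$\mathrm{err}(f_0)\le\big(87(N+\Lambda)\big)^J\exp\Big(-\frac{T}{10^4\,\mathcal G}\Big).\tag{5}$$

*Hence, for every $\delta\in(0,1)$, its output is $\epsilon$-accurate with probability at least $1-\delta$ whenever*

$$T\ge10^4\,\mathcal G\,\big[\log(1/\delta)+J\log\big(87(N+\Lambda)\big)\big].\tag{6}$$

To compare this with (4), take $B=\|f_0\|$, so that $\beta_{(i)}\ge B/\tau$. Suppose that a replication vector $n$ gives PVR a predictive standard deviation of at most $\eta/\beta$ at $x$. By (2), $n/(4\beta^2)$ meets the target $2\eta$ there. Therefore $C^{\rm int}(\eta/\beta,S)\ge4\beta^2C^*(2\eta,S)$. Adding the optimal allocations of all epochs, with $\overline M_{(0)}\supseteq\mathcal P$, gives

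$$\sum_iC^*(2\eta_{(i)},\overline M_{(i-1)})\ge C^*(\Delta_{f_0},\mathcal P).$$

The guarantee of [20] pays for each term on the left, multiplied by $\beta_{(i)}^2$ and a logarithm. The bound (6) pays for the single design on the right, with targets smaller by a constant factor. The effective dimension enters only through the rounding condition. The factor $\Lambda$ multiplies only the cost of one point, so it has no effect when $\mathcal C\ge\Lambda\mathcal C_1$.

The next result is the counterpart of [20, Corollary 1].

**Corollary 1.** *In (6), $\mathcal G$ may be replaced by $1600\,\epsilon^{-2}\max\{\Gamma,\Lambda\}\max_zc(z)\mathrm V(z)$.*

### 3.3 | Lower bounds and the price of heteroscedasticity

In this subsection the noise at $z$ is $\mathcal N(0,\mathrm V(z))$, and procedures may be adaptive and randomized. The proofs are in Appendix D. A standard change of measure shows that a design cost of the form (3) governs the local difficulty.

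**Proposition 1.** *Let $\|f\|\le B/2$ and $C^\circ=C^*(8\Delta_f,\mathcal P)>0$. For every procedure with budget $T$, there is an $f'$ with $\|f'\|\le B$ and $|f'-f|\le2\Delta_f$ on $\mathcal P$ such that*

$$\max\{\mathrm{err}(f),\mathrm{err}(f')\}\ge\tfrac14\exp\big(-T/(16C^\circ)\big).$$

The costs $C^\circ$ and $\mathcal C(f)$ differ in the constant that scales the targets. The next result is stated for $\mathcal C(f)$ itself.

**Theorem 2.** *Let $\kappa\ge2$ and $\epsilon\le2^{-8}$, and put $\ell=\lfloor\min\{\log_2\kappa,\frac18\log_2(1/\epsilon)\}\rfloor$. Take $K(x,z)=e^{-|x-z|}$, $B=1$, $h=0$, unit costs and $\mathcal P=\{0\}$. There are a finite set $\mathcal X\subset[0,1]$ and a variance function with ratio $\kappa$ for which the following holds. For every $T$ and every procedure with budget $T$, some $f$ with $\|f\|\le1$ satisfies*

$$\mathrm{err}(f)\ge\frac14\exp\Big(-\frac{6400\,T}{\ell\,\mathcal C(f)}\Big).$$

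In this example $\mathcal C=\mathcal C_1$, and Lemma 2 gives $\Lambda\le20\ell$. By Theorems 1 and 2, the worst-case loss in the error exponent, relative to $T/\mathcal C$, is therefore of order exactly

$$1+\min\{\log\kappa,\ \log(B/\epsilon)\}.$$

### 3.4 | A variant for a prescribed confidence level

When $\delta$ is supplied, as it is for PVR, the two tests can be replaced by a cost comparison.

**Proposition 2.** *Fix $\delta\in(0,1)$. In Step 6, raise an alarm exactly when*

$$\hat C>D:=\frac{b}{32\,[\log(44N)+J^{-1}\log(1/\delta)]}.$$

*Under the hypotheses of Theorem 1, and for every $\kappa$, this variant has $\mathrm{err}(f_0)\le\delta$ whenever*

$$T\ge4608\,\mathcal C(f_0)\,[\log(1/\delta)+J\log(44N)].$$

The loss in Theorem 2 is thus the cost of not knowing which error probability the budget can buy.

## 4 | ANALYTICAL EXAMPLES

### 4.1 | Independent alternatives

Let $K(x,z)=\mathbf 1\{x=z\}$. Then $v_x(t)=c(x)\mathrm V(x)(1-t^2/(4B^2))$, so $\Lambda=1$ regardless of $\kappa$. Moreover, $\mathcal C(f_0)\le1600\sum_{x\in\mathcal P}c(x)\mathrm V(x)/\Delta_{f_0}(x)^2$. Theorem 1 recovers the order of the exponent in [15], with costs and unequal variances. The loss in Theorem 2 therefore requires both heteroscedasticity and the sharing of outputs between points.

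### 4.2 | The exponential kernel on a fine grid

For $K(x,z)=e^{-|x-z|}$ we have $\|\phi_x-\phi_z\|^2\le2|x-z|$, and hence $g(x)^2\le2g(z)^2+4|x-z|\,\|g\|^2$. With $B=1$, it follows from (2) that

$$2\mathrm V(z)/t^2\text{ replications at }z\text{ meet the target }t\text{ at every }x\text{ with }|x-z|\le t^2/16.\tag{7}$$

Let $\mathcal X=\mathcal P\subset[0,1]$ and $c\equiv\mathrm V\equiv1$. Suppose that $|f_0(x)-h|\ge|x-x_0|$ for some $x_0$. Put $t=2^j\epsilon/40$. The points with gaps in $[2^j\epsilon,2^{j+1}\epsilon)$ lie in an interval of length $160t$. By (7), their targets can be met at cost at most $(1+2560/t)\cdot2/t^2$.

Summing over $j$ gives $\mathcal G=O(\epsilon^{-3})$. The rate in (5) is thus $\Omega(T\epsilon^3)$, however fine the grid. In contrast, $T/\sum_x\Delta_{f_0}(x)^{-2}\le9T/N$.

## 5 | CONCLUSION

Allowing variance targets to move in both directions yields a fixed-budget guarantee in terms of a single oracle design, for every correlation kernel. In the worst case, heteroscedasticity reduces the error exponent by a factor logarithmic in the variance ratio, and no procedure can avoid this.

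The guarantee concerns RVR rather than the original PVR rule, and we have neither optimized the constants nor evaluated RVR numerically. Like the theory in [20], ours treats $\mathrm V$ and the norm bound as known. Removing these assumptions, and deciding whether the term $J\log N$ can be reduced, are left open.

## APPENDIX A. PROOFS OF LEMMAS 1–3

### A.1. Proof of Lemma 1

The precision

$$\sigma_m^{-2}(x)=\min\{Q_m(g)+\|g\|^2/(4B^2):g(x)=1\}$$

is smooth and concave in $m$. Let $\hat m$ attain $C^*(\xi,\mathcal P)$, and let $g_x$ be the unique minimizer above at $m=\hat m$. The partial derivative of the precision with respect to $m(z)$ at $\hat m$ is $g_x(z)^2/\mathrm V(z)$.

The constraints $\sigma_m^{-2}(x)\ge\xi(x)^{-2}$ are strictly feasible. Hence there are Karush–Kuhn–Tucker multipliers $\nu_x\ge0$, vanishing on slack constraints, with

$$\sum_{x\in\mathcal P}\nu_xg_x(z)^2/\mathrm V(z)\le c(z),\qquad\text{and equality when }\hat m(z)>0.$$

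Put $\mu(x)=\nu_xQ_{\hat m}(g_x)$. Multiplying the display by $\hat m(z)$ and summing over $z$ gives $\mu(\mathcal P)=c(\hat m)$.

Now let $m$ meet the targets on $S$. If $x\in S$ and $\nu_x>0$, then

$$Q_m(g_x)+\frac{\|g_x\|^2}{4B^2}\ge\xi(x)^{-2}=Q_{\hat m}(g_x)+\frac{\|g_x\|^2}{4B^2}.$$

Therefore $c(m)\ge\sum_x\nu_xQ_m(g_x)\ge\mu(S)$. ∎

### A.2. Proof of Lemma 2

If $m$ meets the target $t$ at $x$ and $t'>t$, then (2) shows that $(t/t')^2m$ meets the target $t'$. Thus $v_x$ is nonincreasing. Direct replication gives $v_x(t)\le c(x)\mathrm V(x)$.

Take $g=\phi_x$ in (2). Since $\|g\|=g(x)=1$ and $|g|\le1$,

$$v_x(t)\ge\Big(1-\frac{t^2}{4B^2}\Big)\min_zc(z)\mathrm V(z).$$

Every scanned value has $t<0.3B$, so the first factor exceeds $0.97$. In particular, all design costs in Algorithm 1 are positive. Since $v_x$ at least halves between consecutive kept values, $\Lambda\le1+\log_2(\kappa/0.97)\le\log_2(3\kappa)$. Finally, at most $J+1$ values are scanned. ∎

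### A.3. Proof of Lemma 3

Write $A=A_n$, $\Phi(G)=\operatorname{tr}(AG^{-1})$, $\psi_z=\phi_z/\sqrt{c(z)\mathrm V(z)}$ and $s=3c(n)/(8\Gamma)$. Starting from $n_0=0$, we obtain $n_{j+1}$ from $n_j$ by spending $s$ at one point $z$. This adds $s\,\psi_z\otimes\psi_z$ to $A_{n_j}$. We maintain

$$G_j:=B^{-2}I+A_{n_j}+\Big(1-\frac j{4\Gamma}\Big)A\succ0,\qquad\Phi(G_j)\le\Gamma.$$

Both conditions hold at $j=0$, by the definition of $\Gamma$.

Assume that they hold at $j$. Then $A\preceq\Gamma G_j$, so $G'=G_j-A/(4\Gamma)\succeq\frac34G_j$ and $\Phi(G')\le4\Gamma/3$. Put $r=\operatorname{tr}(AG'^{-1}AG'^{-1})$. Since $G_j^{-1}\preceq G'^{-1}$,

$$\Phi(G')-\Phi(G_j)=\frac1{4\Gamma}\operatorname{tr}(AG'^{-1}AG_j^{-1})\le\frac r{4\Gamma}.$$

By the Sherman–Morrison formula, adding $s\,\psi_z\otimes\psi_z$ to $G'$ lowers $\Phi$ by

$$\frac{s\langle\psi_z,G'^{-1}AG'^{-1}\psi_z\rangle}{1+s\langle\psi_z,G'^{-1}\psi_z\rangle}.$$

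Average over $z$ with weights $c(z)n(z)/c(n)$. The numerator has mean $3r/(8\Gamma)$, and the denominator has mean at most $3/2$. Some $z$ therefore lowers $\Phi$ by at least $r/(4\Gamma)$, which completes the induction.

Take $n'=n_{8\Gamma}$. Its cost is $3c(n)$, and $B^{-2}I+A_{n'}-A\succ0$. ∎

## APPENDIX B. PROOF OF THEOREM 1

Throughout, $\Delta$, $\mathcal C$ and $\mathcal C_1$ refer to $f_0$. We repeatedly use $|\Delta_f-\Delta|\le|f-f_0|$.

The allocation $n$ in Step 4 costs at most $3b$. Each epoch therefore costs at most $9b+8\Gamma c_{\max}$, and the total cost is at most $T/2+64J\Gamma c_{\max}\le T$.

### B.1. Prediction errors within an epoch

Part (a) below is a fixed-design confidence bound of the kind used in [17].

**Lemma 4.** *Condition on the history up to the end of Step 3.*

*(a) If $n\ge um$ and $m$ meets the target $t$ at $x$, then for every $\omega\ge t$,*

$$\mathrm P\big(|\tilde f_u(x)-f_0(x)|>\omega\big)\le2\exp\big(-u\omega^2/(32t^2)\big).$$

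*(b) If $k\ge1$, then with probability at least $1-e^{-k}$, fewer than $k/8$ indices $i$ satisfy $|\tilde f_k(x_i)-f_0(x_i)|>d(x_i)/2$.*

*Proof.* Fix $u>0$. Put $s^2=1+u/4$, $\rho=s^2/B^2$ and $G=\rho I+A_{n'}$. By (1),

$$\tilde f_u-f_0=-\rho G^{-1}f_0+G^{-1}\zeta,\qquad\zeta=\sum_z\frac{n'(z)\bar\varepsilon(z)}{\mathrm V(z)}\,\phi_z.$$

Each $\bar\varepsilon(z)$ averages at least $n'(z)$ independent noise terms, so $\mathbb Ee^{\langle g,\zeta\rangle}\le e^{Q_{n'}(g)/2}$ for all $g$.

Let $E:\mathcal H_K\to\mathbb R^p$ be linear with $\|Eg\|^2\le\langle g,Gg\rangle$ for all $g$. Then $\|\rho EG^{-1}f_0\|\le\sqrt\rho\,B=s$. Since $A_{n'}\preceq G$, the vector $Z=EG^{-1}\zeta$ satisfies $\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{\|\lambda\|^2/2}$. Averaging over $\lambda\sim\mathcal N(0,I_p/2)$ gives $\mathbb Ee^{\|Z\|^2/4}\le2^{p/2}$. Hence

$$\mathrm P\big(\|E(\tilde f_u-f_0)\|>s+y\big)\le2^{p/2}e^{-y^2/4}\qquad(y\ge0).\tag{B1}$$

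For (a), the map $Eg=\sqrt u\,g(x)/t$ is admissible by (2) and Lemma 3. Put $w=\sqrt u\,\omega/(2t)$. The claim is trivial if $w<1$. Otherwise, $s\le1+\sqrt u/2\le1+w$, so (B1) bounds the probability by

$$\sqrt2\,e^{-(w-1)^2/4}\le\sqrt2\,e^{1/4}e^{-w^2/8}\le2e^{-w^2/8}.$$

For (b), take $u=k$ and $Eg=(g(x_i)/\xi(x_i))_{i\le k}$. This map is admissible, as one sees by summing (2) over the $k$ single-point designs and applying Lemma 3. If at least $k/8$ errors exceed $d(x_i)/2=10\xi(x_i)$, then $\|E(\tilde f_k-f_0)\|>\sqrt{12.5k}$. Since $s\le\sqrt{1.25k}$, we may take $y=2.4\sqrt k$ in (B1). This gives $2^{k/2}e^{-1.44k}\le e^{-k}$. ∎

### B.2. The probability of a bad epoch

Call an epoch *quiet* if it raises no alarm. Call it *bad* in either of the following cases, and *good* otherwise.

- It raises an alarm although $d\ge\Delta$ on $\mathcal P$.
- It is quiet although $|\tilde f(x)-f_0(x)|>d(x)/20$ for some $x\in\mathcal P$.

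**Lemma 5.** *Put $\theta=\exp(-b/(64\mathcal G))$. Given the preceding epochs, an epoch is bad with probability at most $4(N+\Lambda)\theta$.*

*Proof.* If $\hat q\le\mathcal C_1$, then $k>b/\mathcal C_1-1$, and so

$$2e^{-k/8}\le3\theta.\tag{B2}$$

*False alarms.* Suppose that $d\ge\Delta$. Then $\xi\ge\Delta/40$, so $\hat q\le\mathcal C_1$ and $u_t\ge b/(\Lambda\mathcal C_1)$ for every $t\in\mathcal T$. The ladder test fires at $t$ only if the error of $\tilde f_{u_t}(x^*)$ exceeds $t$. By Lemma 4(a), this test fires with probability at most $2\Lambda\theta$. The sample test counts an index only if its error exceeds $d(x_i)/2$. By Lemma 4(b) and (B2), it fires with probability at most $3\theta$.

*Inaccurate quiet epochs.* We distinguish three cases.

*Case 1: $\hat C\le2\mathcal C$.* Apply Lemma 4(a) with $u=b/\hat C$ and $\omega=t=\xi(x)$. Some error exceeds its target with probability at most $2N\theta$.

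*Case 2: $\hat C>2\mathcal C$ and $\hat q\le\mathcal C_1$.* On $S=\{x:\Delta(x)\le2d(x)\}$ we have $\xi\ge\Delta/40$. Lemma 1 therefore gives $\mu(S)\le\mathcal C<\hat C/2$.

Suppose that $k\ge1$. By Hoeffding's inequality, at least $k/4$ draws lie outside $S$, except with probability $e^{-k/8}$. The sample test counts each such draw unless its error exceeds $d(x_i)/2$. By Lemma 4(b) and (B2), the epoch is quiet with probability at most $2e^{-k/8}\le3\theta$. This bound is trivial when $k=0$.

*Case 3: $\hat C>2\mathcal C$ and $\hat q>\mathcal C_1$.* Evaluate all functions at $x^*$. Since $q(\xi)>q(\Delta/40)$, we have $\xi<\Delta/40$, that is, $d<\Delta/2$. The last scanned value is at least $\Delta/20$, so some scanned value $t'$ lies in $[\Delta/40,\Delta/20)$. Let $t$ be the last kept value not exceeding $t'$. By the definition of the ladder and Lemma 2,

$$v(t)\le2v(t')\le2v(\Delta/40)\le\Delta^2\mathcal C_1/800.$$

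If the epoch is quiet, the error of $\tilde f_{u_t}(x^*)$ is at least $\Delta-d-t>0.4\Delta\ge t$. By Lemma 4(a), this has probability at most

$$2\exp\Big(-\frac{0.16\,b\Delta^2}{32\Lambda v(t)}\Big)\le2\exp\Big(-\frac{4b}{\Lambda\mathcal C_1}\Big)\le2\theta.$$

In Cases 2 and 3, $d\ge\Delta$ fails somewhere, so a false alarm is impossible. The probability of a bad epoch is therefore at most $(2N+2\Lambda+3)\theta\le4(N+\Lambda)\theta$. ∎

### B.3. Counting the epochs

Define the nonnegative integers

$$U=\min\{j\ge0:2^jd\ge\Delta\text{ on }\mathcal P\},\qquad W=\min\{j\ge0:2^{-j}d<2.5\Delta\text{ on }\mathcal P\}.$$

Initially $U=0$ and $W\le J$. They evolve as follows.

- An alarm never increases $U$, and increases $W$ by at most one. A good epoch with an alarm starts with $U>0$ and lowers $U$ by one.
- A quiet epoch never increases $W$, and increases $U$ by at most one.
- In a good quiet epoch, every halved guess satisfied $\Delta(x)\le0.45d(x)+0.05d(x)=d(x)/2$. Hence $U$ does not increase.
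- In a good quiet epoch, every $x$ with $d(x)\ge2.5\Delta(x)$ has $\Delta_{\tilde f}(x)\le0.45d(x)$, so its guess is halved. Hence $W$ falls by one if it is positive.

Let $Y$ be the number of bad epochs. The rules for $U$ show that good epochs with an alarm are no more numerous than bad quiet epochs. There are thus at most $Y$ alarms in total. The rules for $W$ then show that at most $J+Y$ good quiet epochs start with $W>0$.

Consequently, all but at most $J+3Y$ epochs are good, quiet, and start with $W=0$. In each of those epochs,

$$|\tilde f-f_0|\le d/20<\Delta/8\quad\text{on }\mathcal P.$$

If $Y<J$, this holds in more than half of the $8J$ epochs, and so $|\hat f-f_0|\le\Delta/8$ on $\mathcal P$.

This implies $\epsilon$-accuracy. Indeed, $f_0(x)\le h$ gives $\hat f(x)\le h+\epsilon/8$, so $x\notin\hat H$. The argument for $\hat L$ is symmetric. For $x\in\hat M$, we have $|f_0(x)-h|\le\epsilon/4+(|f_0(x)-h|+\epsilon)/8$, so $|f_0(x)-h|\le3\epsilon/7<\epsilon/2$.

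Finally, if each epoch is bad with conditional probability at most $p$, then

$$\mathrm{err}(f_0)\le\mathrm P(Y\ge J)\le\binom{8J}{J}p^J\le(8ep)^J.\tag{B3}$$

Take $p=4(N+\Lambda)\theta$. Since $32e<87$ and $\theta^J=\exp(-T/(9216\,\mathcal G))$, we obtain (5), and (6) follows. ∎

## APPENDIX C. PROOFS OF COROLLARY 1 AND PROPOSITION 2

### C.1. Proof of Corollary 1

Put $a=1600\,\epsilon^{-2}\max_zc(z)\mathrm V(z)$. Direct replication gives $\mathcal C_1\le a$.

Following [11], let $m$ maximize $\log\det(I+4B^2A_m)$ subject to $c(m)=a\Gamma$. The optimality conditions give a number $\lambda$ with $\sigma_m^2(z)/\mathrm V(z)\le\lambda c(z)$ for all $z$, and equality on the support of $m$. Multiplying by $m(z)$ and summing,

$$\lambda a\Gamma=\operatorname{tr}\big(A_{4m}(A_{4m}+B^{-2}I)^{-1}\big)\le\Gamma,$$

because the assumed budget satisfies $T\ge4a\Gamma$. Hence $\sigma_m\le\epsilon/40$ everywhere, and $\mathcal C\le a\Gamma$. ∎

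### C.2. Proof of Proposition 2

The condition on $T$ is equivalent to $\mathcal C\le D$. If $d\ge\Delta$, then $\hat C\le\mathcal C\le D$, so there are no false alarms. In a quiet epoch, $b/\hat C\ge b/D$. By Lemma 4(a), each epoch is therefore bad with conditional probability at most $p=2Ne^{-b/(32D)}$. Section B.3 applies unchanged, and (B3) gives $\mathrm{err}(f_0)\le\delta$ because $16e<44$. ∎

## APPENDIX D. PROOFS OF THE LOWER BOUNDS

We use two standard facts [13, Chapters 14–15]. First, if $n$ is the vector of expected replication counts under $f$, then the laws of the experiment satisfy

$$\mathrm{KL}(\mathrm P_f\|\mathrm P_{f+g})=Q_n(g)/2.$$

Second, $\mathrm P(F)+\mathrm P'(F^c)\ge\frac12e^{-\mathrm{KL}(\mathrm P\|\mathrm P')}$ for every event $F$.

### D.1. Proof of Proposition 1

Let $n$ be the expected counts under $f$, and put $\alpha=C^\circ/(2T)$. Since $c(\alpha n)<C^\circ$, the allocation $\alpha n$ misses the target $8\Delta_f$ at some point of $\mathcal P$. By (2), there is a $g$ with

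$$\alpha Q_n(g)+\|g\|^2/(4B^2)\le1,\qquad\max_{\mathcal P}|g|/\Delta_f>8.$$

Rescale $g$ so that the maximum equals $2$, and let $x$ attain it. Then $\|g\|\le B/2$ and $Q_n(g)\le T/(8C^\circ)$.

Suppose that $f(x)\ge h$; the other case is symmetric. Choose the sign of $g$ so that $g(x)<0$, and put $f'=f+g$. Then $f'(x)\le h-2\epsilon$. The event $\{x\in\hat L\}$ is an error under $f$, and its complement is an error under $f'$. The two facts above give the claim. ∎

### D.2. Proof of Theorem 2

Put $w_j=2^{-15j-1}$ and $\mathcal X=\{0,w_0,\dots,w_\ell\}$. Set $\mathrm V(w_j)=2^j$ and $\mathrm V(0)=\kappa\ge2^\ell$. For $1\le j\le\ell$, let $t_j=\sqrt{w_{j-1}}\ge\epsilon$ and

$$f_j=t_j\,\frac{\phi_0-e^{-w_{j-1}}\phi_{w_{j-1}}}{1-e^{-2w_{j-1}}}.$$

Direct substitution gives $f_j(0)=t_j$, $0\le f_j\le t_j$, and $f_j(w_i)=0$ for $i<j$. Moreover,

$$\|f_j\|^2=\frac{t_j^2}{1-e^{-2w_{j-1}}}\le1,$$

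because $1-e^{-2w}\ge w$ on $[0,1/2]$. Since $w_j\le(t_j/40)^2/16$, statement (7) gives

$$\mathcal C(\pm f_j)\le3200\cdot2^j/t_j^2.$$

Run the procedure on the zero function. Let $n_i$ be the expected number of replications at $w_i$, with those at $0$ added to $n_\ell$. Then

$$\mathrm{KL}_j:=\mathrm{KL}(\mathrm P_0\|\mathrm P_{\pm f_j})\le\frac{t_j^2}2\sum_{i\ge j}n_i2^{-i}.$$

Consequently,

$$\sum_{j=1}^\ell\mathcal C(f_j)\,\mathrm{KL}_j\le1600\sum_in_i\sum_{j\le i}2^{j-i}\le3200\,T.$$

Some $j$ therefore satisfies $\mathrm{KL}_j\le3200\,T/(\ell\,\mathcal C(f_j))$.

One of the disjoint events $\{0\in\hat H\}$ and $\{0\in\hat L\}$ has $\mathrm P_0$-probability at most $1/2$. Let $F$ be its complement. Take $f=f_j$ in the first case and $f=-f_j$ in the second. Since $|f(0)|\ge\epsilon$, the event $F$ is an error under $f$. The data-processing inequality gives

$$\mathrm{KL}_j\ge\mathrm P_0(F)\log\frac1{\mathrm P_f(F)}-\log2.$$

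As $\mathrm P_0(F)\ge1/2$, we conclude that $\mathrm{err}(f)\ge\mathrm P_f(F)\ge\frac14e^{-2\mathrm{KL}_j}$, which is the stated bound. ∎
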